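# Worst-Case Minimax Rates over Kernels for Mean and Covariance Functions with Little or No Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Sriperumbudur obtained rates for estimating the mean and covariance of $n$ curves, each read at $m$ uniform random times, under source conditions for a general reproducing kernel. Their lower bounds need measurement error of fixed size. We determine how far the rates can be improved when the error variance $\sigma^2$ is small or zero. We assume polynomial eigenvalue decay, an $L_\infty$ embedding with exponent $\alpha_0$, source exponents at least $\alpha_0$ for both targets, and a fourth-moment condition. We find the minimax risks for the worst such kernel, up to constants, for large $n$, all $m\ge2$ and all $\sigma\in[0,1]$.

For bounded kernels with eigenvalue exponent at least $2$ and well-specified targets, the answer is the known rate with $m$ replaced by $\min\{m/\sigma^2,m^{2\alpha_1}\}$, where $\alpha_1$ is the source exponent of the covariance. In that setting exact readings bring no gain when $\alpha_1=1/2$, and a gain polynomial in $m$ when $\alpha_1>1/2$, until the risk reaches $1/n$. In general the noiseless rates depend on $\alpha_0$, which does not appear in the noisy rates. The lower bounds come from kernels for which a small component of the curve imitates measurement error.

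## 1. Introduction

Functional data analysis treats each subject as a random curve, and most of its procedures start from estimates of the first two moments. Let $X$ be a jointly measurable process on $T=[0,1]$ with $\mathbb E\int_TX^2<\infty$, mean function $\mu_0$ and covariance function $C_0$. Independent copies of $X$ are observed through

$$Y_{ia}=X_i(t_{ia})+\epsilon_{ia},\qquad 1\le i\le n,\quad 1\le a\le m.\tag{1.1}$$

The times are i.i.d. uniform on $T$. The errors are i.i.d. and centred, with variance at most $\sigma^2$. Curves, times and errors are independent.

These data are incomplete for two reasons: each curve is seen at only $m$ times, and each reading carries an error. We ask how much of the known convergence rates is due to the second reason.

**Existing works.** Cai and Yuan [3, 4] studied (1.1) for processes with Sobolev sample paths. Gupta and Sriperumbudur [7] replaced this hypothesis by source conditions on $\mu_0$ and $C_0$, with exponents $\alpha$ and $\alpha_1$. They allow any continuous kernel with eigenvalues of order $j^{-b}$, subject to an embedding condition when a source exponent is below $1/2$.

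Put $s=\alpha b$ and $s_1=\alpha_1b$. With sufficient qualification, and apart from a term due to estimating the mean, the squared errors of their spectral estimators are, in probability, of order at most

$$\frac1n+(nm)^{-\frac{2s}{2s+1}}\qquad\text{and}\qquad\frac1n+(nm)^{-\frac{2s_1}{2s_1+1}}+\Big(\frac{\log n}{nm^2}\Big)^{\frac{2s_1}{2s_1+1}}.\tag{1.2}$$

Their lower bounds contain all these terms except the last. The nonparametric ones use Gaussian errors of fixed positive variance and give nothing when $\sigma=0$.

Later work has sharpened the theory for noisy data. Chang and Hu [5] showed that the logarithm is necessary in a Fourier model with a bounded number of noisy readings. Yan and Yao [14] found the minimax rate for bivariate classes without tensor structure. For Gaussian curves with Hölder mean-square increments, Belhakem [1] gave upper bounds for independent noiseless designs and listed the sparse noiseless rate as unresolved. His class differs from ours.

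The embedding condition comes from kernel regression [6], and a related condition on the features is known to limit the rate of stochastic gradient descent in noiseless regression [2]. Our estimator builds on the multilevel Monte Carlo approximation schemes of Wasilkowski and Woźniakowski [13] and Krieg [9].

### 1.1. Contributions

The bounds (1.2) hold for a whole class of kernels. We find the best bounds that hold uniformly over such a class, at every noise level. Throughout, the design is balanced, one kernel is used for both targets, and the smoothness parameters and $\sigma$ are known. The remaining conditions are Assumptions 1–4 below.

*(i)* We prove matching upper and lower bounds for the mean (Theorems 2.2 and 2.3) and the covariance (Theorems 3.1 and 3.2), with no logarithmic gap. Let $\alpha_0$ be the embedding exponent. If $(2\alpha_0b-1)\alpha_1\ge\alpha_0$, the rates are (1.2) with $m$ replaced by
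$$\min\{m/\sigma^2,\;m^{\alpha_1/\alpha_0}\}.$$
Otherwise a further regime appears before the parametric one.

*(ii)* We construct continuous kernels for which part of the curve hides a signal in the way that independent noise would. For bounded kernels with $b\ge2$ and $\alpha=\alpha_1=1/2$, every term of (1.2) is unavoidable in the worst case, even for Gaussian curves read exactly. This worst kernel may depend on $(n,m,\sigma)$. If $\alpha_0<\min\{1/2,\alpha,\alpha_1\}$, one fixed kernel, which has the embedding for every exponent above $\alpha_0$, has our rates for all $(n,m,\sigma)$ at once.

*(iii)* We give estimators that attain the rates. They use an approximation of each curve as a control variate for estimating its coefficients.

*(iv)* For kernels with a constant leading eigenfunction, we show that the equally weighted spectral mean estimator gains nothing from exact readings, for any filter and any deterministic regularization parameter (Proposition 2.5).

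### 1.2. Organization

Sections 2 and 3 treat the mean and the covariance. Section 4 contains the proofs. Appendices A and B supply the main lemmas for the upper and lower bounds, and Appendix C contains three standard tools.

### 1.3. Definitions and Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(T)$ or $L^2(T\times T)$. Let $k$ be a continuous reproducing kernel on $T$ with integral operator $\Lambda$. Let $\tau_j$ be the positive eigenvalues of $\Lambda$ and $\psi_j$ the corresponding continuous orthonormal eigenfunctions, which need not be complete. The projection onto $\operatorname{span}\{\psi_j:j\le K\}$ and its kernel are both denoted by $\Pi_K$.

For $f=\sum f_j\psi_j$ and $F=\sum F_{jl}\psi_j\otimes\psi_l$, set
$$|f|_u^2=\sum_jj^{2u}f_j^2,\qquad |F|_u^2=\sum_{j,l}(jl)^{2u}F_{jl}^2.$$

A number is *dyadic* if it belongs to $\{1,2,4,\dots\}$. We write $\mathcal K$ for Kullback–Leibler divergence and $d_H$ for Hamming distance.

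All results concern $n\ge n_0$, $m\ge2$ and $\sigma\in[0,1]$. The number $n_0$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the exponents and constants in the assumptions.

## 2. Mean Estimation

We use the following assumptions for both targets.

**Assumption 1.** For some $b>1$ and $c_0\ge1$, we have $c_0^{-1}j^{-b}\le\tau_j\le c_0j^{-b}$ for all $j$.

**Assumption 2.** For some $\alpha_0\in(\frac1{2b},\frac12]$ and $Z<\infty$, we have $\sum_j\tau_j^{2\alpha_0}\psi_j(t)^2\le Z^2$ for all $t$.

**Assumption 3.** For some $\alpha,\alpha_1\ge\alpha_0$ and $R>0$, we have $\mu_0=\Lambda^\alpha h$ and $C_0=(\Lambda\otimes\Lambda)^{\alpha_1}H$ with $\|h\|,\|H\|\le R$.

**Assumption 4.** For some $C_1\ge3$ and all $f\in L^2(T)$,
$$\mathbb E\langle X-\mu_0,f\rangle^4\le C_1\big(\mathbb E\langle X-\mu_0,f\rangle^2\big)^2.$$

**Remark 2.1.** (i) For $\alpha_0=1/2$, Assumption 2 says that $k$ is bounded. The choice $\alpha_0=\min\{\alpha,\alpha_1,1/2\}$ gives the kernel assumptions of [7].

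(ii) Assumption 4 is the centred form of a condition in [7], and it implies that condition with constant $8C_1$. We need no pointwise fourth moments. Our lower bounds use Gaussian processes with bounded $\mathbb EX(t)^2$, which satisfy all the moment conditions of [7].

(iii) Unlike [7], we use the source condition on $C_0$ when estimating $\mu_0$. It controls how well each curve can be approximated from its own readings.

Let $\mathcal P_\sigma(k)$ be the set of models (1.1) satisfying Assumptions 3 and 4. The minimax risks are
$$\mathfrak R_\mu(k)=\inf_{\hat\mu}\sup_{\mathcal P_\sigma(k)}\mathbb E\|\hat\mu-\mu_0\|^2,\qquad\mathfrak R_C(k)=\inf_{\hat C}\sup_{\mathcal P_\sigma(k)}\mathbb E\|\hat C-C_0\|^2,$$
where the estimators may depend on $k$. Put
$$s=\alpha b,\qquad s_1=\alpha_1b,\qquad p=2\alpha_0b,\qquad q=\frac{\alpha_1}{\alpha_0}=\frac{2s_1}p.$$
Then $1<p\le\min\{b,2s,2s_1\}$ and $q\ge1$. Up to constants, Assumption 3 bounds $|\mu_0|_s$ and $|C_0|_{s_1}$. Assumptions 1 and 2 give a constant $c_1$ such that

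$$\Pi_K(t,t)\le c_1K^p,\qquad\sum_{j\ge K}j^{-2u}\psi_j(t)^2\le c_1K^{p-2u}\qquad(K\ge1,\ u\in\{s,s_1\}).\tag{2.1}$$

Our rates are expressed through

$$\Psi(u)=\frac1n+\Big(\frac{\sigma^2}{nm}\Big)^{\frac{2u}{2u+1}}+\min\Big\{(nm^q)^{-\frac{2u}{2u+1}},\ \big(nm^{q+1/2}\big)^{-\frac{4u}{4u+p+1}}\Big\}.\tag{2.2}$$

This formula arises from the function
$$\nu(N)=\frac{\sigma^2}m+m^{-q}\min\Big\{1,\Big(\frac{N^{p-1}}m\Big)^{1/2}\Big\},$$
which plays the role of the error variance per coefficient when $N$ coefficients of one curve are estimated without bias. It is nondecreasing, and for $N\ge1$,

$$\sigma^2/m+m^{-q-1/2}\le\nu(N)\le2/m,\qquad\nu(2N)\lesssim\nu(N).\tag{2.3}$$

Let $N_u\ge1$ solve $N^{2u+1}\nu(N)=n$. Solving this equation separately for each of the three powers of $N$ in it shows that

$$\Psi(u)\asymp n^{-1}+N_u^{-2u}.\tag{2.4}$$

We construct the estimator in three steps.

**Scores of one curve.** Suppose that we have $\lfloor m/2\rfloor$ readings $y_a=f(t_a)+\epsilon_a$ of a function $f$. Let $\varepsilon=2^{-2s_1-1}$ and $m_\ell=\lceil c_12^{\ell p}/\varepsilon\rceil$. Let $\ell_*\ge0$ be the largest integer such that $m_1+\dots+m_{\ell_*}\le\frac12\lfloor m/2\rfloor$. Then $2^{\ell_*p}\asymp m$.

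Start from $f_0=0$. At stage $\ell=1,\dots,\ell_*$, use $m_\ell$ new readings to form
$$f_\ell=f_{\ell-1}+\frac1{m_\ell}\sum_a\{y_a-f_{\ell-1}(t_a)\}\,\Pi_{2^\ell}(t_a,\cdot).$$
With the remaining $m'\ge m/6$ readings, define the *scores*

$$\hat\xi_j=\langle f_{\ell_*},\psi_j\rangle+\frac1{m'}\sum_a\{y_a-f_{\ell_*}(t_a)\}\psi_j(t_a),\qquad j\ge1.\tag{2.5}$$

They are unbiased for $\langle f,\psi_j\rangle$ at every index $j$, including those beyond $2^{\ell_*}$.

**A pilot for the mean.** The mean may be rougher than $X-\mu_0$, so we first remove most of it. Let $r_0=\lceil q\rceil$ and $\bar N=\lceil n^{1/p}\rceil$. Form $2r_0+1$ disjoint groups of $n'=\lfloor n/(2r_0+1)\rfloor$ subjects.

Start from $\tilde\mu_0=0$. For $r=1,\dots,r_0$, compute the scores of $X_i-\tilde\mu_{r-1}$ for the subjects in group $r$. Let $\bar\xi_j^{(r)}$ be their averages, and set
$$\tilde\mu_r=\tilde\mu_{r-1}+\sum_{j\le\bar N}\bar\xi^{(r)}_j\psi_j.$$
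Write $\tilde\mu=\tilde\mu_{r_0}$. The next $r_0$ groups give an independent copy $\tilde\mu'$, which is used in Section 3.

**The estimator.** For $i$ in the last group, let $\hat\xi_{ij}$ be the scores of $X_i-\tilde\mu$ computed from the first $\lfloor m/2\rfloor$ readings. Set
$$\hat\mu_N=\sum_{j\le N}\Big\{\langle\tilde\mu,\psi_j\rangle+\frac1{n'}\sum_i\hat\xi_{ij}\Big\}\psi_j.$$

The next two theorems are proved in Sections 4.1 and 4.2.

**Theorem 2.2.** *Suppose Assumptions 1–4 hold, and let $N=\lceil\min\{N_s,n^{1/(2s)}\}\rceil$. Then*
$$\mathbb E\|\hat\mu_N-\mu_0\|^2\lesssim\Psi(s).$$
*Assumption 2 may be replaced by (2.1).*

**Theorem 2.3.** *Fix $b,\alpha_0,\alpha,\alpha_1,R,C_1$ as in Assumptions 1–4.*

*(i) There is a constant $Z_0=Z_0(p)$ with the following property. For each $(n,m,\sigma)$, some continuous kernel $k$ with $\tau_j=j^{-b}$ satisfies Assumption 2 with $Z=Z_0$ and has $\mathfrak R_\mu(k)\gtrsim\Psi(s)$.*

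*(ii) Suppose $\alpha_0<\min\{1/2,\alpha,\alpha_1\}$. There is a continuous kernel $k_*$ with $\tau_j=j^{-b}$, depending only on $(b,\alpha_0)$, such that $\mathfrak R_\mu(k_*)\asymp\Psi(s)$ for all $(n,m,\sigma)$. It satisfies (2.1), and it satisfies Assumption 2 with each exponent in $(\alpha_0,1/2]$.*

*The lower bounds hold even when the curves and errors are Gaussian.*

**Remark 2.4.** Theorem 2.2 and part (i) identify $\Psi(s)$ as the best bound that is uniform over kernels satisfying Assumptions 1 and 2 with a given $Z\ge Z_0$. Part (ii), applied with a slightly smaller $\alpha_0$, shows that the exponents cannot be improved by letting the constants depend on the kernel. Particular kernels may allow faster rates.

Spectral regularization does not attain $\Psi(s)$ in general. Let $t_{(1)}<\dots<t_{(nm)}$ be the pooled times and $Y_{(1)},\dots,Y_{(nm)}$ the corresponding responses.

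**Proposition 2.5.** *Suppose Assumption 1 holds and $\psi_1\equiv1$. Let $\check\mu=\sum_aY_{(a)}h_a$, where the $h_a\in L^2(T)$ depend only on $t_{(1)},\dots,t_{(nm)}$. Then*
$$\sup_{\mathcal P_0(k)}\mathbb E\|\check\mu-\mu_0\|^2\gtrsim(nm)^{-\frac{2s}{2s+1}}.$$

The kernels in Theorem 2.3 have $\psi_1\equiv1$. The proposition covers the mean estimator of [7] with equal weights, any filter and any deterministic $\lambda$. Its risk therefore exceeds $\Psi(s)$ by a power of $n$ when $\sigma=0$, $q>1$ and $m\asymp n^c$ with $0<c<1/(2s)$.

## 3. Covariance Estimation

For $i$ in the last group, let $\hat\xi'_{il}$ be the scores of $X_i-\tilde\mu'$ computed from the second set of $\lfloor m/2\rfloor$ readings. Let $\hat c_{jl}$ be the sample covariance, with divisor $n'-1$, of the pairs $(\hat\xi_{ij},\hat\xi'_{il})$. Define
$$\hat C_N=\sum_{jl\le N}\hat c_{jl}\,\psi_j\otimes\psi_l.$$
As in [7], one may then project onto the symmetric positive semidefinite kernels. These form a closed convex set containing $C_0$, so the error does not increase.

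Define the *effective sampling frequency* and the covariance rate by
$$m_e=\Big(\frac{\sigma^2}m+m^{-q}\Big)^{-1},\qquad\Phi=\Psi(s_1)+\Big(\frac{\log n}{nm_e^2}\Big)^{\frac{2s_1}{2s_1+1}}.$$

The next two theorems are proved in Sections 4.4 and 4.5.

**Theorem 3.1.** *Suppose Assumptions 1–4 hold, and let*
$$N=\Big\lceil\min\big\{N_{s_1},\ n^{1/(2s_1)},\ (nm_e^2/\log n)^{1/(2s_1+1)}\big\}\Big\rceil.$$
*Then $\mathbb E\|\hat C_N-C_0\|^2\lesssim\Phi$. Assumption 2 may be replaced by (2.1).*

**Theorem 3.2.** *Fix the parameters as in Theorem 2.3.*

*(i) For each $(n,m,\sigma)$, some continuous kernel $k$ with $\tau_j=j^{-b}$ satisfies Assumption 2 with $Z=Z_0$ and has $\mathfrak R_C(k)\gtrsim\Phi$.*

*(ii) If $\alpha_0<\min\{1/2,\alpha,\alpha_1\}$, then $\mathfrak R_C(k_*)\asymp\Phi$ for all $(n,m,\sigma)$.*

*The lower bounds hold even when the curves and errors are Gaussian and $\mu_0=0$ is known.*

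In the corollaries, $\sup_k$ runs over the continuous kernels satisfying Assumptions 1 and 2 with a fixed $Z\ge Z_0$.

**Corollary 3.3.** *If $(p-1)q\ge1$, then $\sup_k\mathfrak R_\mu(k)\asymp n^{-1}+(nm_e)^{-2s/(2s+1)}$, and*
$$\sup_k\mathfrak R_C(k)\asymp\begin{cases}n^{-1},&m_e\ge n^{1/(2s_1)},\\[2pt](nm_e)^{-\frac{2s_1}{2s_1+1}},&\log n\le m_e\le n^{1/(2s_1)},\\[2pt]\big(\frac{\log n}{nm_e^2}\big)^{\frac{2s_1}{2s_1+1}},&m_e\le\log n.\end{cases}$$

**Corollary 3.4.** *If $\sigma=0$, then $\sup_k\mathfrak R_C(k)=O(1/n)$ along a sequence $m=m(n)$ if and only if $\liminf m/n^{\vartheta}>0$, where*
$$\vartheta=\frac1{2s_1}\min\Big\{\frac1q,\ \frac{p+1}{2q+1}\Big\}.$$

**Remark 3.5.** (i) Consider bounded kernels, so that $\alpha_0=1/2$, with $b\ge2$. Corollary 3.3 applies with $m_e\asymp\min\{m/\sigma^2,m^{2\alpha_1}\}$. At $\alpha_1=1/2$ we have $m_e\asymp m$ for every $\sigma\in[0,1]$. The dense, sparse and very sparse rates of [7] are then all sharp, with or without noise.

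(ii) For fixed $\sigma>0$, the rates $\Psi(s)$ and $\Phi$ reduce to (1.2) and do not involve $\alpha_0$. At $\sigma=0$ they do, even for well-specified targets. For example, take $b=2$ and $\alpha=\alpha_1=1$. With noise, the parametric covariance rate needs $m\gtrsim n^{1/4}$. Without noise, the threshold is $n^{1/8}$ for bounded kernels, and its exponent falls to $1/18$ as $\alpha_0\downarrow1/4$.

(iii) We do not treat unequal sampling frequencies, and we do not prove an analogue of Proposition 2.5 for the covariance.

## 4. Proofs

### 4.1. Proof of Theorem 2.2

By Lemma A.4, $\mathbb E\hat\xi_{ij}^2=g_j+e_j$, where

$$\sum_jg_j\lesssim1,\qquad V(x):=\sum_{j\le x}e_j\lesssim x\nu(x)+\frac{x^p}n\quad(x\ge1).\tag{4.1}$$

Given $\tilde\mu$, each coefficient of $\hat\mu_N$ is an average of $n'$ independent unbiased estimates. Since $2s\ge p$, we have $N^p\lesssim n$. Hence
$$\mathbb E\|\hat\mu_N-\mu_0\|^2\lesssim N^{-2s}+\frac{1+N\nu(N)}n\lesssim\frac1n+N_s^{-2s}.$$
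The result follows from (2.4). ∎

### 4.2. Proof of Theorem 2.3

We place many eigenfunctions on a small set and use them to carry the signal. The same set is covered by a few low-index eigenfunctions, each supported on a set of measure about $1/m$. A subject typically has only a bounded number of readings in each such support. A random combination of these few functions therefore cannot be separated from the signal.

**Step 1: the kernels.** Hilbert's curve $(x,y):[0,1]\to[0,1]^2$ is continuous and carries Lebesgue measure to Lebesgue measure [10]. Consequently $x,\ x\circ y,\ x\circ y\circ y,\dots$ are continuous, independent and uniformly distributed; this classical device goes back to Steinhaus. We obtain independent continuous functions $\omega,U_2,U_3,\dots$ on $T$, with $\omega$ uniform on $[0,1]$ and each $U_j$ uniform on $[-\sqrt3,\sqrt3]$.

A *profile* is a continuous nonnegative function on $[0,1]$ of unit $L^2$ norm. For any profiles $\chi^{(j)}$, the functions
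$$\psi_1=1,\qquad\psi_j=\chi^{(j)}(\omega)\,U_j\quad(j\ge2)$$
are orthonormal. We use two families of profiles.

- For dyadic $N$, let $\chi_N$ be the normalized tent on $[(2N)^{1-p},N^{1-p}]$. Then $\chi_N^2\lesssim N^{p-1}$, and $\chi_N\chi_{N'}=0$ for $N\ne N'$.
- For dyadic $K$ and $v=0,\dots,K$, let $\chi_{K,v}$ be the normalization of $x\mapsto(1-|K^px-v|)_+$. Then $\sum_v\chi_{K,v}^2\lesssim K^p$, and $\chi_{K,v}(x)^2\gtrsim K^p$ when $|K^px-v|\le1/2$.

For each dyadic $N$, assign profiles to the block $B_N=\{8N,\dots,16N-1\}$ as follows. A set $S_N$ of $N$ indices receives $\chi_N$. We call the resulting $\psi_j$ *signal functions*. For each dyadic $K\le N$ and each $0\le v\le K$, one further index $j(K,v,N)$ receives $\chi_{K,v}$. We call these *masking functions of scale $K$*. At most $5N$ indices of $B_N$ are used, and every remaining index $j\ge2$ receives the profile $1$.

Set $k_*=\sum_jj^{-b}\psi_j\otimes\psi_j$. We have $\sum_{j\in B_N}\psi_j^2\lesssim N^p$. Under the hypothesis of part (ii), summing over dyadic $N$ gives uniform convergence of the series, the bounds (2.1), and Assumption 2 for each exponent above $\alpha_0$. Theorems 2.2 and 3.1 thus apply to $k_*$.

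From now on, $K$ is the dyadic number with $K^p\le m<(2K)^p$. For given $(n,m,\sigma)$, our lower bounds use only $\psi_1$, finitely many signal functions, and finitely many masking functions of this one scale. For part (i), reset every other profile to $1$. The resulting kernel is continuous because $b>1$. Moreover,
$$\sum_jj^{-p}\psi_j^2\lesssim\sum_jj^{-p}+\sum_{N\text{ dyadic}}N^{1-p}\chi_N(\omega)^2+\sum_{N\ge K\text{ dyadic}}N^{-p}K^p\lesssim1,$$
where the middle sum has at most one nonzero term. This is Assumption 2 with a constant $Z_0(p)$. The arguments below apply to both kernels.

We take $N(0,\sigma^2)$ errors. It suffices to construct Gaussian processes with $|\mu_0|_s,|C_0|_{s_1}\lesssim1$. Multiplying curves and errors by a small constant then puts the models in $\mathcal P_\sigma(k)$ and changes the risks by constant factors.

**Step 2: the parametric term.** Take $X=\gamma\psi_1$ with $\gamma\sim N(\theta,1)$ and $\theta\in\{0,n^{-1/2}\}$. The data are a randomization of $\gamma_1,\dots,\gamma_n$, so their divergence is bounded. The two-point method [12] gives $\mathfrak R_\mu\gtrsim1/n$.

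**Step 3: the nonparametric term.** We treat a general $u\in\{s,s_1\}$ for later use. If $N_u<K$, then (2.3) and $K\le m$ give $N_u^{-2u}=N_u\nu(N_u)/n\le2/n$, so the parametric bound suffices.

Otherwise choose a dyadic $N\in[AN_u,2AN_u)$, where $A$ is a large constant. Let $W$ be the process from Lemma B.1 with $N_0=N$. For $\theta\in\{\pm1\}^{S_N}$, put
$$f_\theta=N^{-u-1/2}\sum_{j\in S_N}\theta_j\psi_j,\qquad X=f_\theta+W.$$
Then $|f_\theta|_u\lesssim1$ and $\|f_\theta\|^2=N^{-2u}$. Also $f_\theta$ vanishes at times that are not active in the sense of Lemma B.1. Let $P_\theta$ be the law of the data, and let $P_0$ be the law when $X=W$.

Condition on one subject's times. By Lemma B.1, the vector $(W(t_a)+\epsilon_a)_a$ has the law of a $N(0,\operatorname{diag}(D_a))$ vector plus an independent Gaussian vector. Removing the latter can only increase the divergence. Since $f_\theta(t_a)$ is a function of the variable $z_a$ in that lemma,

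$$\mathcal K(P_\theta,P_0)\le\frac n2\,\mathbb E\sum_{a:\,t_a\text{ active}}\frac{f_\theta(t_a)^2}{D_a}\lesssim\frac{nN^{-2u}}{\nu(N)}\le\frac{nN_u^{-2u}}{\nu(N_u)}=N_u\le\frac NA.\tag{4.2}$$

Furthermore, $\|f_\theta-f_{\theta'}\|^2=4N^{-2u-1}d_H(\theta,\theta')$. For large $A$, Lemma C.1 gives a risk at least a constant times $N^{-2u}\asymp N_u^{-2u}$. Taking $u=s$ and using (2.4) completes the proof. ∎

### 4.3. Proof of Proposition 2.5

Take $X=\mu_0+c\gamma$, with $\gamma\sim N(0,1)$ and $c>0$ small, and no errors. Given the pooled times, the subject labels are arranged uniformly at random. Two positions share a label with probability $\pi=(m-1)/(nm-1)\le1/2$. The vector $(Y_{(a)}-\mu_0(t_{(a)}))_a$ therefore has conditional mean zero and conditional covariance
$$c^2\{(1-\pi)I+\pi\mathbf 1\mathbf 1^\top\}\succeq(c^2/2)I.$$

By linearity, the risk of $\check\mu$ is at least its risk in ordinary regression with $nm$ uniform design points and independent $N(0,c^2/2)$ errors. In that model take $\mu_\theta=c'N^{-s-1/2}\sum_{N<j\le2N}\theta_j\psi_j$, with $c'$ small. The divergence from the model with zero mean is $\lesssim nmN^{-2s}$. Apply Lemma C.1 with $N$ a large multiple of $(nm)^{1/(2s+1)}$. ∎

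### 4.4. Proof of Theorem 3.1

Write $\mathbb E'$ for expectation given both pilots. Given also $X_i$, the scores $\hat\xi_{ij}$ and $\hat\xi'_{il}$ are independent and unbiased. Hence $\mathbb E'\hat c_{jl}=c_{jl}:=\langle C_0,\psi_j\otimes\psi_l\rangle$.

The sample covariance is a U-statistic with kernel $\frac12(\hat\xi_{1j}-\hat\xi_{2j})(\hat\xi'_{1l}-\hat\xi'_{2l})$. Its variance is at most $2/n'$ times the variance of the kernel [8]. Thus

$$\mathbb E'(\hat c_{jl}-c_{jl})^2\lesssim\frac1n\Big\{\mathbb E'\big[\hat\xi_{ij}^2(\hat\xi'_{il})^2\big]+\mathbb E'\hat\xi_{ij}^2\;\mathbb E'(\hat\xi'_{il})^2\Big\}.\tag{4.3}$$

*Bounding the fourth moment.* Each score is a linear combination of readings, with weights that are bounded functions of the times. Therefore
$$\mathbb E'[\hat\xi_{ij}^2\mid X_i]=\|\mathcal A_j(X_i-\tilde\mu)\|_{L^2(T^{\lfloor m/2\rfloor})}^2+\beta_j$$
for a bounded linear operator $\mathcal A_j$ and a constant $\beta_j\ge0$.

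Expand the squared norm in an orthonormal basis. It becomes a sum of squares of affine functionals of $X_i$. By Assumption 4, each such functional has fourth moment at most $8C_1$ times its squared second moment. Minkowski's inequality then gives
$$\mathbb E'\big(\mathbb E'[\hat\xi_{ij}^2\mid X_i]\big)^2\le8C_1\big(\mathbb E'\hat\xi_{ij}^2\big)^2,$$
and the same holds for $\hat\xi'_{il}$.

By conditional independence and Cauchy–Schwarz, the first term in (4.3) is at most $8C_1$ times the second. The two factors of the second term depend on independent pilots. We conclude that
$$\mathbb E(\hat c_{jl}-c_{jl})^2\lesssim n^{-1}(g_j+e_j)(g_l+e_l).$$

*Summing the variances.* Group $j$ into dyadic ranges, and use (4.1), (2.3) and $N^p\lesssim n$. This gives
$$\sum_{jl\le N}(g_j+e_j)(g_l+e_l)\lesssim1+V(N)+\sum_{J\le N\text{ dyadic}}V(2J)V(N/J)\lesssim1+N\nu(N)+N\nu(N)^2\log(2N).$$
In the last step, the terms $J^p/n$ and $(N/J)^p/n$ have bounded sums over $J$, so they produce no logarithm.

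Since $\nu\le1/m_e$ and the squared bias is $\lesssim N^{-2s_1}$,
$$\mathbb E\|\hat C_N-C_0\|^2\lesssim N^{-2s_1}+\frac1n+\frac{N\nu(N)}n+\frac{N\log n}{nm_e^2}.$$
The choice of $N$ and (2.4) bound this by a constant times $\Phi$. ∎

### 4.5. Proof of Theorem 3.2

We use the kernels and the rescaling of Section 4.2.

**Step 1: the term $\Psi(s_1)$.** The two-point method with $X=\gamma\psi_1$, $\gamma\sim N(0,1+\theta)$ and $\theta\in\{0,n^{-1/2}\}$ gives $\mathfrak R_C\gtrsim1/n$.

Next, repeat Step 3 of Section 4.2 with $u=s_1$ and
$$X=\gamma(\psi_1+f_\theta)+W,$$
where $\gamma\sim N(0,1)$ is independent of $W$. This adds our masking process to a rank-one family of the kind used in [7]. The covariance has bounded $|\cdot|_{s_1}$ norm, and its $(1,j)$ coefficient is $N^{-s_1-1/2}\theta_j$ for $j\in S_N$. Revealing the $\gamma_i$ can only increase the divergence, and it leads again to (4.2) because $\mathbb E\gamma^2=1$. Lemma C.1 gives $\mathfrak R_C\gtrsim\Psi(s_1)$.

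**Step 2: reduction to small $m$.** If $m\ge\log^2n$, then $q\ge1$ and (2.3) give
$$\frac{\log n}{m_e^2}\le2\Big(\frac{\sigma^2}m+m^{-q-1/2}\Big)\le2\nu(N_{s_1}).$$
Since $N_{s_1}^{-2s_1}=(\nu(N_{s_1})/n)^{2s_1/(2s_1+1)}$, we have $\Phi\asymp\Psi(s_1)$ in this case. We may therefore assume $m<\log^2n$.

**Step 3: a family with many blocks.** Let $N$ be the least dyadic number with
$$N^{2s_1+1}\ge A\,nm_e^2/\log n,$$
where $A\ge1$ is a large constant. Put $\eta=1/(8s_1+2)<1/6$. Let $\mathcal J$ be the set of dyadic numbers in $[N^\eta,N^{2\eta}]$, and let $L=|\mathcal J|$. Then $L\gtrsim\log n$, with a constant independent of $A$.

Let $W$ be the process from Lemma B.1 with $N_0=N^\eta$. For large $n$ we have $N_0\ge K$ and $N_0^{p-1}\ge m$. In particular, $\nu(N_0)=1/m_e$.

Let $\Theta=(\Theta_J)_{J\in\mathcal J}$ with $\Theta_J\in\{\pm1\}^{S_J\times S_{N/J}}$. There are $NL$ signs in all. Set
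$$\delta^2=N^{-2s_1-1}L^{-1},\qquad\kappa_J=J^{-2s_1-1/2}L^{-1/2}.$$
With standard normal variables $\gamma_j,\gamma'_j$, independent of each other and of $W$, define $X=W+G_\Theta$, where
$$G_\Theta=\sum_{J\in\mathcal J}\sqrt{\kappa_J}\sum_{j\in S_J}\Big\{\gamma_j\Big(\psi_j+\frac\delta{\kappa_J}\sum_{l\in S_{N/J}}\Theta_{jl}\psi_l\Big)+\gamma'_j\psi_j\Big\}.$$
The covariance of $G_\Theta$ is $2\Omega+\Delta_\Theta+\Gamma_\Theta$, with
$$\Omega=\sum_J\kappa_J\sum_{j\in S_J}\psi_j\otimes\psi_j,\qquad\Delta_\Theta=\delta\sum_J\sum_{j\in S_J,\ l\in S_{N/J}}\Theta_{jl}(\psi_j\otimes\psi_l+\psi_l\otimes\psi_j),$$
$$\Gamma_\Theta=\sum_J\frac{\delta^2}{\kappa_J}\sum_{l,l'\in S_{N/J}}(\Theta_J^\top\Theta_J)_{ll'}\,\psi_l\otimes\psi_{l'}.$$
These three kernels occupy disjoint sets of coefficients. The covariances of two members of the family are therefore at squared distance at least $\delta^2d_H(\Theta,\Theta')$.

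*The source condition.* Direct summation gives $|\Omega|_{s_1}\lesssim1$ and $|\Delta_\Theta|_{s_1}\lesssim1$. For uniformly random signs, $J\le N/J$ implies
$$\mathbb E\|\Theta_J^\top\Theta_J\|_F^2\le J(N/J)^2+J^2(N/J)\le2N^2/J.$$
Hence
$$\mathbb E|\Gamma_\Theta|_{s_1}^2\lesssim\sum_J\Big(\frac NJ\Big)^{4s_1}\frac{\delta^4}{\kappa_J^2}\frac{N^2}J=\sum_J\frac1L=1.$$
By Markov's inequality, $|\Gamma_\Theta|_{s_1}\lesssim1$ for at least half of all $\Theta$. We keep only these.

*The size of the perturbation.* Put $F=\Delta_\Theta+\Gamma_\Theta$. We claim that

$$\|F\|^2+\int_TF(t,t)^2\,dt\lesssim N^{-2s_1}.\tag{4.4}$$

First, $\|\Delta_\Theta\|^2=2N^{-2s_1}$. All indices in $\Gamma_\Theta$ exceed $N^{1/2}$, so $\|\Gamma_\Theta\|^2\le N^{-2s_1}|\Gamma_\Theta|_{s_1}^2$.

On the diagonal, $\Delta_\Theta$ vanishes because $\chi_J\chi_{N/J}=0$, while
$$\Gamma_\Theta(t,t)=\sum_J\frac{\delta^2}{\kappa_J}\,\chi_{N/J}(\omega(t))^2\sum_{j\in S_J}\Big(\sum_{l\in S_{N/J}}\Theta_{jl}U_l(t)\Big)^2.$$
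Each inner square has $L^2$ norm at most $\sqrt3\,N/J$ and is independent of $\omega$. Also $\|\chi_{N/J}^2\|\lesssim N^{(p-1)/2}$. The $L^2$ norm of the diagonal is thus at most a constant times
$$N^{-2s_1+(p-1)/2}\sum_JJ^{2s_1+1/2}\lesssim N^{-2s_1+(p-1)/2+\eta(4s_1+1)}=N^{-2s_1+p/2}\le N^{-s_1}.$$
This proves (4.4).

*The divergence.* Let $P_0$ be the law of the data when $\Theta$ is replaced by $0$. Condition on one subject's times. As before, replace $(W(t_a)+\epsilon_a)_a$ by a $N(0,D)$ vector with $D=\operatorname{diag}(D_a)$. Readings at inactive times can then be discarded, because $G_\Theta$ vanishes there.

Let $\Sigma_\Theta$ and $\Sigma_0$ be the covariance matrices of the remaining readings. We have $\Sigma_0\succeq D\succ0$ almost surely. The terms containing $\gamma_j'$ ensure that $\Sigma_\Theta\succeq\Sigma_0/2$. Lemma C.2, Lemma B.1 with conditional Cauchy–Schwarz, and (4.4) now give
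$$\mathcal K(P_\Theta,P_0)\le\frac n2\,\mathbb E\sum_{t_a,t_{a'}\text{ active}}\frac{F(t_a,t_{a'})^2}{D_aD_{a'}}\lesssim\frac{nm_e^2}{m^2}\Big\{m^2\|F\|^2+m\int_TF(t,t)^2dt\Big\}\lesssim nm_e^2N^{-2s_1}\lesssim\frac{NL}A.$$

For large $A$, Lemma C.1 yields
$$\mathfrak R_C\gtrsim\delta^2NL=N^{-2s_1}\asymp\Big(\frac{\log n}{nm_e^2}\Big)^{\frac{2s_1}{2s_1+1}}.$$
Together with Step 1, this proves both lower bounds. The upper bound in part (ii) is Theorem 3.1. ∎

### 4.6. Proof of Corollaries 3.3 and 3.4

Let $x=(nm^q)^{1/(2u+1)}$. If $x^{p-1}\ge m$, the first entry of the minimum in (2.2) is the smaller one. If $x^{p-1}<m$ and $(p-1)q\ge1$, then $x<m^q$, so the first entry equals $x/(nm^q)<1/n$. In both cases $\Psi(u)\asymp n^{-1}+(nm_e)^{-2u/(2u+1)}$. Comparing the terms of $\Phi$ gives Corollary 3.3.

For $\sigma=0$, formula (2.2) shows that $\Psi(s_1)=O(1/n)$ exactly when $\liminf m/n^\vartheta>0$. For such $m$, Step 2 of Section 4.5 gives $\Phi\asymp\Psi(s_1)$. This proves Corollary 3.4. ∎

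## Appendix A. Supplementary Results: Upper Bounds

An $L^2$ bound on $f-f_{\ell_*}$ does not give sharp rates, because this error may be concentrated where the eigenfunctions are large. For a function $\varrho\ge0$ and $N\ge1$, we use instead
$$\|\varrho\|_{(N)}=\sup\Big\{\int_T\varrho w:\ 0\le w\le c_1N^p,\ \int_Tw\le N\Big\}.$$
Call such weights $w$ *admissible*. By (2.1), $w(t)=\Pi_N(t,t)$ is admissible. The functional $\|\cdot\|_{(N)}$ is monotone and subadditive, and

$$\|\varrho\|_{(N)}\le\min\Big\{N\|\varrho\|_\infty,\ c_1N^p\int_T\varrho\Big\}.\tag{A.1}$$

**Lemma A.1.** *Let $\Pi$ be the projection kernel of any subset of $\{\psi_j:j\le K\}$, and put $(\mathcal T\varrho)(t)=\int_T\Pi(t,t')^2\varrho(t')\,dt'$. Then $\|\mathcal T\varrho\|_{(N)}\le c_1K^p\|\varrho\|_{(N)}$.*

*Proof.* The kernel of $\mathcal T$ is symmetric and nonnegative, with row integrals $\Pi(t,t)\le c_1K^p$. Hence $\mathcal Tw/(c_1K^p)$ is admissible whenever $w$ is. Now use $\int w\,\mathcal T\varrho=\int\varrho\,\mathcal Tw$. ∎

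Let $Q_0=I$, and let $Q_\ell=I-\Pi_{2^\ell}$ for $\ell\ge1$. For a random function $f$, define
$$\mathcal E_N(f)=\sum_{\ell=0}^{\ell_*}\varepsilon^{\ell_*-\ell}\,\big\|\mathbb E(Q_\ell f)^2\big\|_{(N)},$$
where the square and the expectation are taken pointwise.

**Lemma A.2.** *Let $f$ be independent of the times and errors used in (2.5), with $\mathbb E\|f\|^2<\infty$. Then $\mathbb E[\hat\xi_j\mid f]=\langle f,\psi_j\rangle$. Moreover, there is a function $\varrho\ge0$ such that, for every finite sum $h=\sum h_j\psi_j$ and every $N\ge1$,*
$$\mathbb E\Big(\sum_jh_j\{\hat\xi_j-\langle f,\psi_j\rangle\}\Big)^2\le\frac1{m'}\int_T\varrho h^2,\qquad\|\varrho\|_{(N)}\le\mathcal E_N(f)+2\sigma^2N.$$

*Proof.* Put $\rho_\ell=\mathbb E(f-f_\ell)^2$ and $\varrho=\rho_{\ell_*}+\sigma^2$. Given $f$ and $f_{\ell_*}$, the summands in (2.5) are i.i.d. with mean $\langle f-f_{\ell_*},\psi_j\rangle$. This gives unbiasedness and the first inequality.

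Since $f_{\ell-1}$ lies in the range of $\Pi_{2^\ell}$, we have $\mathbb E[f_\ell\mid f,f_{\ell-1}]=\Pi_{2^\ell}f$. A pointwise bias–variance decomposition gives
$$\rho_\ell(t)\le\mathbb E(Q_\ell f)(t)^2+\frac1{m_\ell}\int_T\Pi_{2^\ell}(t,t')^2\{\rho_{\ell-1}(t')+\sigma^2\}\,dt'.$$
By Lemma A.1 and the choice of $m_\ell$,
$$\|\rho_\ell\|_{(N)}\le\|\mathbb E(Q_\ell f)^2\|_{(N)}+\varepsilon\big(\|\rho_{\ell-1}\|_{(N)}+\sigma^2N\big).$$
Iterate from $\rho_0=\mathbb Ef^2$, using $\varepsilon\le1/2$. ∎

**Lemma A.3.** *If $f$ is centred and its covariance $C=\sum C_{jl}\psi_j\otimes\psi_l$ satisfies $|C|_{s_1}\lesssim1$, then $\mathcal E_N(f)\lesssim mN\nu(N)$.*

*Proof.* Fix $\ell$ and put $K=2^\ell$. Let $j,l$ range over the indices retained by $Q_\ell$, all of which are at least $K$. Define
$$\phi(t)=(j^{-s_1}\psi_j(t))_j,\qquad\tilde C=((jl)^{s_1}C_{jl})_{j,l}.$$
The function $f$ lies almost surely in the closed span of the eigenfunctions. Passing to the limit in finite expansions gives $\mathbb E(Q_\ell f)(t)^2=\phi(t)^\top\tilde C\phi(t)$ for almost every $t$. For admissible $w$, it follows that
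$$\int_Tw\,\mathbb E(Q_\ell f)^2\le|C|_{s_1}\|M_w\|_F,\qquad M_w=\int_Tw\,\phi\phi^\top.$$

We bound $M_w$ in two ways. By (2.1),
$$\|M_w\|_F\le\int_Tw\,\phi^\top\phi\lesssim NK^{p-2s_1}.$$
Using $w(t)w(t')\le\{w(t)^2+w(t')^2\}/2$ and orthonormality, we also have
$$\|M_w\|_F^2=\iint w(t)w(t')\{\phi(t)^\top\phi(t')\}^2\,dt\,dt'\le\int_Tw^2\sum_{j\ge K}j^{-4s_1}\psi_j^2\lesssim N^{p+1}K^{p-4s_1}.$$
Therefore
$$\|\mathbb E(Q_\ell f)^2\|_{(N)}\lesssim NK^{p-2s_1}\min\big\{1,(N^{p-1}/K^p)^{1/2}\big\}.$$

Halving $K$ multiplies the right side by at most $2^{2s_1}=1/(2\varepsilon)$. The sum defining $\mathcal E_N(f)$ is thus controlled by the bound at $\ell=\ell_*$, where $K^p\asymp m$. ∎

**Lemma A.4.** *Let $X$ be a curve independent of $\tilde\mu$, and let $\hat\xi_j$ be the scores of $f=X-\tilde\mu$. Put $g_j=\mathbb E\langle f,\psi_j\rangle^2$ and $e_j=\mathbb E(\hat\xi_j-\langle f,\psi_j\rangle)^2$. Then $\mathbb E\hat\xi_j^2=g_j+e_j$, and (4.1) holds.*

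*Proof.* The identity follows from conditional unbiasedness. Take $X$ independent of all the pilot data, and let $\varrho_r$ be the function that Lemma A.2 assigns to $X-\tilde\mu_r$.

By Cauchy–Schwarz and (2.1), $\|Q_\ell\mu_0\|_\infty\lesssim1$. Together with Lemma A.3, (A.1) and (2.3), this gives $\|\varrho_0\|_{(N)}\lesssim N$.

For $r\ge1$, write $\tilde\mu_r=\Pi_{\bar N}\bar X_r+\zeta_r$. Here $\bar X_r$ is the average curve in group $r$, and the coefficients of $\zeta_r$ are the average errors of the first $\bar N$ scores. Then

$$X-\tilde\mu_r=(X-\mu_0)-\Pi_{\bar N}(\bar X_r-\mu_0)+(I-\Pi_{\bar N})\mu_0-\zeta_r.\tag{A.2}$$

The value of $\mathcal E_N$ at a sum of four terms is at most four times the sum of its values at those terms. Lemma A.3 applies to the first two. The third has squared norm $\lesssim\bar N^{-2s}\le1/n$, so by (A.1) it contributes $\lesssim N^p/n$.

For the fourth term, let $\Pi$ be the kernel of $Q_\ell\Pi_{\bar N}$. Given the curves and $\tilde\mu_{r-1}$, the score errors of different subjects are independent and centred. Lemma A.2 with $h=\Pi(t,\cdot)$ gives
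$$\mathbb E(Q_\ell\zeta_r)(t)^2\le\frac1{n'm'}\int_T\Pi(t,t')^2\varrho_{r-1}(t')\,dt'.$$
Since $\bar N^p\lesssim n$, Lemma A.1 yields $\mathcal E_N(\zeta_r)\lesssim m^{-1}\|\varrho_{r-1}\|_{(N)}$. Induction over the fixed number of rounds now gives

$$\|\varrho_r\|_{(N)}\lesssim mN\nu(N)+\frac{N^p}n+\frac N{m^r},\qquad0\le r\le r_0.\tag{A.3}$$

At $r=r_0\ge q$, the first term absorbs the last by (2.3). Since $\Pi_N(t,t)$ is admissible, $V(N)\le\|\varrho_{r_0}\|_{(N)}/m'$. This proves the bound on $V$.

Finally, the first three terms of (A.2) have bounded expected squared norm, because $\operatorname{tr}C_0\le|C_0|_{s_1}\sum_jj^{-2s_1}\lesssim1$. By (A.3),
$$\mathbb E\|\zeta_r\|^2\le\frac{\|\varrho_{r-1}\|_{(\bar N)}}{n'm'}\lesssim\frac{\bar N}{nm}\lesssim1.$$
Hence $\sum_jg_j\lesssim1$. ∎

## Appendix B. Supplementary Results: Lower Bounds

We use the kernels of Section 4.2, with $K^p\le m<(2K)^p$. Let $t_1,\dots,t_m$ be one subject's times, and let $\epsilon_a\sim N(0,\sigma^2)$ be the errors. Let $z_a$ consist of $\omega(t_a)$ and the values $U_j(t_a)$ for all signal indices $j$.

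**Lemma B.1 (Masking).** *Let $N_0\ge K$, and call a time $t$* active *if $\omega(t)\le N_0^{1-p}$. There is a centred Gaussian process $W$, spanned by finitely many masking functions of scale $K$, with $|\operatorname{Cov}W|_{s_1}\lesssim1$ and the following property. For some nonnegative functions $D_1,\dots,D_m$ of the times,*
$$\operatorname{Cov}\big((W(t_a)+\epsilon_a)_{a\le m}\mid t_1,\dots,t_m\big)\succeq\operatorname{diag}(D_1,\dots,D_m).$$
*Moreover, for all $a,a'$, possibly equal,*
$$\mathbb E[D_a^{-2}\mid z_a,z_{a'}]\lesssim\{m\nu(N_0)\}^{-2}\qquad\text{whenever }t_a\text{ is active}.$$

*Proof.* Let $\bar v=\lceil K^pN_0^{1-p}\rceil$. Then $1\le\bar v\le K$ and $\bar v\asymp\max\{1,mN_0^{1-p}\}$. With independent standard normal $\gamma_{v\ell}$, set
$$W=\bar v^{-1/4}K^{-s_1}\sum_{v=0}^{\bar v}\sum_{\ell=0}^{m+3}2^{-(s_1+1)\ell}\,\gamma_{v\ell}\,\psi_{j(K,v,2^\ell K)}.$$
The index $j(K,v,2^\ell K)$ is below $16\cdot2^\ell K$. Hence
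$$|\operatorname{Cov}W|_{s_1}^2\lesssim\bar v^{-1}\sum_{v,\ell}2^{-4\ell}\lesssim1.$$

*The diagonal minorant.* For each $v$, let $I_v=\{a:\chi_{K,v}(\omega(t_a))>0\}$ and $r_v=|I_v|$. If $r_v\ge1$, form the $r_v\times(r_v+4)$ matrix
$$\mathbf U_v=\big(U_{j(K,v,2^\ell K)}(t_a)\big)_{a\in I_v,\ 0\le\ell\le r_v+3},$$
and put
$$\lambda_v=2^{-2(s_1+1)(r_v+3)}\lambda_{\min}(\mathbf U_v\mathbf U_v^\top).$$
Set $\lambda_v=0$ if $r_v=0$. Drop the terms of $W$ with $\ell>r_v+3$, and bound each remaining weight below by the smallest one. This shows that the conditional covariance of $(W(t_a))_a$ dominates the diagonal matrix with entries
$$d_a=\bar v^{-1/2}K^{-2s_1}\sum_{v=0}^{\bar v}\lambda_v\,\chi_{K,v}(\omega(t_a))^2.$$
We take $D_a=d_a+\sigma^2$.

Suppose $t_a$ is active. Let $v$ be an integer nearest to $K^p\omega(t_a)$, so that $0\le v\le\bar v$. Then

$$d_a\gtrsim\bar v^{-1/2}K^{p-2s_1}\lambda_v\asymp m^{1-q}\min\big\{1,(N_0^{p-1}/m)^{1/2}\big\}\,\lambda_v.\tag{B.1}$$

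*The inverse moment.* Given $z_1,\dots,z_m$, the entries of $\mathbf U_v$ are independent and uniform on $[-\sqrt3,\sqrt3]$. By Lemma C.3, $\mathbb E[\lambda_v^{-2}\mid z_1,\dots,z_m]\le c^{r_v}$ for a constant $c=c(s_1)>1$.

Given only $z_a$ and $z_{a'}$, the integer $v$ is fixed. The count $r_v$ is then at most $2$ plus a binomial variable with mean at most $2mK^{-p}\le2^{p+1}$. Consequently
$$\mathbb E[\lambda_v^{-2}\mid z_a,z_{a'}]\le c^2\exp\{(c-1)2^{p+1}\}.$$
Combine this with (B.1) and $D_a\ge\max\{d_a,\sigma^2\}$. ∎

## Appendix C. Technical Results

The first lemma is a form of the Varshamov–Gilbert and Fano argument [12].

**Lemma C.1.** *Let $d\ge32$, and let $\mathcal S$ contain at least half of $\{\pm1\}^d$. For $\theta\in\mathcal S$, let $P_\theta$ be a law with target $F_\theta$ in a Hilbert space. Suppose that $\|F_\theta-F_{\theta'}\|^2\ge\delta^2d_H(\theta,\theta')$, and that $\mathcal K(P_\theta,P_0)\le d/100$ for a single law $P_0$. Then*
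$$\inf_{\hat F}\max_{\theta\in\mathcal S}\mathbb E_\theta\|\hat F-F_\theta\|^2\ge\delta^2d/32.$$

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains a fraction at most $e^{-d/8}$ of the cube. A maximal $d/4$-separated subset of $\mathcal S$ thus has at least $e^{d/8}/2$ points. Under the uniform prior on it, the mutual information is at most $d/100$. By Fano's inequality, every test errs with probability at least
$$1-\frac{d/100+\log2}{d/8-\log2}\ge\frac12.$$
When the minimum-distance test errs, the squared estimation error is at least $\delta^2d/16$. ∎

**Lemma C.2.** *If $\Sigma_0\succeq D\succ0$ and $\Sigma_1\succeq\Sigma_0/2$, then*
$$\mathcal K\big(N(0,\Sigma_1),N(0,\Sigma_0)\big)\le\tfrac12\|D^{-1/2}(\Sigma_1-\Sigma_0)D^{-1/2}\|_F^2.$$

*Proof.* The divergence equals $\frac12\sum_i\{x_i-\log(1+x_i)\}$, where $x_i\ge-1/2$ are the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Use $x-\log(1+x)\le x^2$ for $x\ge-1/2$, and $\|\Sigma_0^{-1/2}D^{1/2}\|_{\rm op}\le1$. ∎

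**Lemma C.3.** *If $\mathbf U$ is an $r\times(r+4)$ matrix with independent entries uniform on $[-\sqrt3,\sqrt3]$, then $\mathbb E\lambda_{\min}(\mathbf U\mathbf U^\top)^{-2}\lesssim r^{9/2}$.*

*Proof.* Let $\Delta_a$ be the distance from row $a$ to the span of the other rows. The negative second moment identity $\operatorname{tr}(\mathbf U\mathbf U^\top)^{-1}=\sum_a\Delta_a^{-2}$ (see [11]) gives $\lambda_{\min}^{-2}\le r\sum_a\Delta_a^{-4}$.

Condition on the other rows. Choose a $5\times(r+4)$ matrix $O$ with orthonormal rows orthogonal to them. If $x$ denotes row $a$, then $\Delta_a\ge|Ox|$. By the Cauchy–Binet formula, some $5\times5$ minor of $O$ has absolute value at least $\binom{r+4}5^{-1/2}$. Conditioning on the coordinates of $x$ outside this minor shows that $Ox$ has a density bounded by $\binom{r+4}5^{1/2}$.

Since $|y|^{-4}$ is integrable on the unit ball of $\mathbb R^5$, we obtain $\mathbb E\Delta_a^{-4}\lesssim r^{5/2}$. Summing over $a$ completes the proof. ∎
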